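# SHORT ANSWERS, LONG REASONING: COUNTING ROWS THAT PASS A SENSITIVE FILTER UNDER READ NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long a chain of thought (CoT) must be when a table question has a short answer and the table is read imperfectly. At each step, an unrestricted generator sees a fresh copy of the whole table, with bits flipped independently at a fixed, known rate, and emits one token from a fixed vocabulary. Such a generator can count the ones in an $N$-bit table with $O(N)$ tokens, although recovering the table takes $\Theta(N\log N)$. We show that sensitive filters remove this saving. For fixed $\alpha>0$ and every filter of sensitivity $s\ge n^\alpha$, deciding whether at least half of $n$ rows pass requires $\Omega(ns\log n)$ tokens. The bound holds for every architecture and decoder, without complexity assumptions. When the row width is polynomially related to $n$ and the sensitivity is linear in the width, this one-bit question costs $\Theta(N\log N)$, as much as listing all row decisions. A conjunction of all columns is such a filter. We also obtain a tight $\Theta(\log\log N)$ round bound for a majority of disjoint conjunctions in noisy broadcast networks.

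## 1 INTRODUCTION

A table question often filters many rows and then returns one number. The question "how many applicants meet every requirement?" depends on a decision about each applicant, but its answer fits in a few tokens. The vector of these decisions is the output of *Nested Logical Filtering* (NLF; Anonymous, 2026). A model that only needs the count might avoid working out that vector. Attention can aggregate an entire table in one step, so the model could estimate the total directly and refine its estimate.

Existing reliability theory for NLF does not address this possibility. Anonymous (2026) proves that token noise makes direct readout of the full vector exponentially unreliable. That argument needs a long answer, and an external majority decoder evades it. The same work measures declining CoT accuracy on larger benchmark tables, where answers are often short, and notes that its theorem does not cover them. This leaves the question of whether a short answer permits short reliable reasoning.

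We study the question with noise placed on the reading of the table (Section 2). Each step sees a fresh noisy copy of all cells and may compute anything from it. In this model the shortcut exists. A constant-width filter can be counted exactly with $O(n)$ tokens, while its $n$ row decisions require $\Omega(n\log n)$.

Our main result rules out the shortcut for sensitive filters (Section 3). Suppose some possible row has $s\ge n^\alpha$ bits, each of which changes the filter's decision when flipped. Then even one bit about the count requires $\Omega(ns\log n)$ tokens. No other property of the filter is used. For a conjunction on a square table, the count therefore costs as much, up to a constant factor, as copying the entire table reliably.

The theorem also applies to tall tables through grouping (Section 4). Counting flagged employees takes $O(N)$ tokens. If they are divided into $\sqrt N$ equal departments, counting the departments with a flagged employee takes $\Theta(N\log N)$.

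**Relation to prior work.** CoT increases the expressive power of Transformers (Merrill & Sabharwal, 2024; Li et al., 2024). Length lower bounds have been proved for hard attention (Amiri et al., 2025) and bounded attention bandwidth (Tomlinson et al., 2026). We restrict access to the input and leave computation unrestricted.

The closest work is that of Goyal, Kindler & Saks (2008), whose *generalized noisy decision trees* are the mathematical model used here. They prove $\Omega(N\log N)$ bounds for recovering the input and for sensitive Boolean functions at polynomially small error. At constant error their bound for Boolean functions is linear, and they compute Hamming weight at linear cost. We obtain the logarithmic factor at constant error for a whole class of counting questions. We limit the number of bits taken from one noisy copy, which they do not. Fixed-vocabulary CoT satisfies this limit automatically.

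Lower bounds for reading one noisy cell at a time (Feige et al., 1994; Gu et al., 2025) do not transfer, because they already apply to Hamming weight. Our proof builds on their technique of disclosing selected inputs for free. Other borrowed tools are credited where they are used. All proofs follow the references.

## 2 PROBLEM AND SETTING

**Definition 2.1 (Filtered count).** A table $x\in\{0,1\}^{n\times m}$ has $n$ rows of $m$ bits and size $N=nm$. A filter is a function $Q:\{0,1\}^m\to\{0,1\}$. Define

$$\mathrm{NLF}(x,Q)=(Q(x_1),\ldots,Q(x_n)),\qquad C(x)=\sum_{i=1}^n Q(x_i).$$

The *majority question* asks whether $C(x)\ge n/2$. The *sensitivity* $s$ of $Q$ is the maximum, over $a\in\{0,1\}^m$, of the number of single-bit flips that change $Q(a)$.

Multi-bit cells are represented by their bits, so every nested comparison query defines a filter. A conjunction of all $m$ bits has $s=m$, as does equality with a constant. The system knows $Q$ exactly, and $N$ counts only the table.

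**Definition 2.2 (Noisy-read system).** Let $\varepsilon\in(0,1/2)$ be known. A *view* of $x$ flips each bit independently with probability $\varepsilon$, and different views are independent. A system emits at most $T$ bits. Using its earlier bits and an input-independent random seed, it selects a view and an arbitrary Boolean function, and emits the function's value on that view. An arbitrary decoder maps the transcript and seed to an answer. The *load* is the largest number of bits taken from one view.

**Chain of thought.** A *noisy-read CoT generator* receives one new view per step and emits one token from $\Sigma$. It is a system of load $\lceil\log_2|\Sigma|\rceil$. Any state retained between steps counts as part of the token. Noise on generated tokens can be simulated with the seed, so our lower bounds also hold when writing is noisy.

## 3 COUNTING LANDSCAPE

Table 1 compares the cost of the count with the cost of the full vector.

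| Nonconstant filter | Exact count | Full NLF vector |
|---|---|---|
| Constant width | $O(n)$ (Proposition 3.3) | $\Theta(n\log n)$ (Goyal et al., 2008) |
| Sensitivity $s\ge n^{\alpha}$ | $\Omega(ns\log n)$ (Theorem 3.1) | $\Omega(ns\log n)$ |
| $m=n^{\Theta(1)}$ and $s=\Omega(m)$ | $\Theta(N\log N)$ (Corollary 3.2) | $\Theta(N\log N)$ |

Table 1: Tokens needed for success probability $2/3$ on every table, with fixed vocabulary and read-noise rate.

### 3.1 Lower bound for sensitive filters

**Theorem 3.1 (Counting barrier).** *For every $\alpha\in(0,1]$ there is an integer $r$, and for every $\eta>0$ there are $c>0$ and $n_0$, with the following property. Let $n\ge n_0$, let $Q$ have sensitivity $s\ge n^\alpha$, and let $1/\ln n\le\varepsilon<1/2$. Suppose a noisy-read system of load at most $s^{1/100}$ does either of the following on every table:*

*(a) answers the majority question with probability at least $2/3$;*

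*(b) returns the exact count with probability at least $\eta$.*

*Then*

$$T\ \ge\ c\,\varepsilon^{3r}\,ns\ln n .$$

Showing that many rows remain uncertain would not prove the theorem. The linear-cost Hamming-weight protocol leaves the input uncertain and still determines its sum. We must show that no correlations created by the generator can determine the filtered count.

The proof has three steps. First, on a small random set of cells, the transcript's log-likelihood is close to a polynomial of bounded degree (Appendix B). Second, disclosing rows at adaptively chosen rates leaves a set of rows with nearly maximal posterior entropy (Appendix C). Third, a posterior with both properties cannot determine a sum of higher-degree row functions (Appendix D). Sensitivity supplies the higher degree.

### 3.2 Matching and linear budgets

**Corollary 3.2 (Counting costs as much as listing).** *Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1/2)$, and a vocabulary with at least two symbols. Suppose $n^\alpha\le m\le n^{1/\alpha}$ and $s\ge\alpha m$. The majority question, the exact count, and the full NLF vector each have noisy-read CoT cost $\Theta(N\log N)$ at success probability $2/3$.*

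Some assumption on the filter's width is necessary.

**Proposition 3.3 (Narrow filters).** *For every filter, a noisy-read CoT generator returns the exact count with probability at least $2/3$ using $O\big(n(1-2\varepsilon)^{-2m}\big)$ tokens.*

This adapts the Hamming-weight idea of Goyal et al. (2008). For fixed noise and $m=o(\log\log n)$, it uses $o(n\log n)$ tokens.

## 4 GROUPED QUESTIONS AND NOISY BROADCAST

Consider one Boolean column of $N=n^2$ entries, divided into $n$ known groups of size $n$.

**Corollary 4.1 (Cost of grouping).** *Fix the vocabulary and read-noise rate. At success probability $2/3$, counting the ones takes $O(N)$ tokens. For every nonconstant condition on the number of ones in a group, counting the groups that satisfy it takes $\Theta(N\log N)$ tokens.*

In a noisy broadcast network, each of $N$ processors holds one of these bits. In each round every processor broadcasts one bit. Every reception is flipped independently with a fixed probability in $(0,1/2)$. An additional listener must return the answer.

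**Corollary 4.2 (Majority of conjunctions).** *Deciding with probability $2/3$ whether at least half of the groups contain only ones takes $\Theta(\log\log N)$ rounds.*

The upper bound is due to Gallager (1988); see also Grossman et al. (2018) for the round formulation. The function is monotone, has depth two, and reads each variable once. Each of its gate types separately has a protocol with linearly many broadcasts (Goyal et al., 2008; Newman, 2009).

## 5 CONCLUSION

Under fresh read noise, the length of an answer does not determine the length of the reasoning it needs. Narrow filters can be counted without resolving their rows. Every filter of polynomial sensitivity incurs a logarithmic factor, even for a one-bit question. With polynomial width and linear sensitivity, reliably copying the table is optimal up to a constant factor. Appendix F describes the limits of these results.

# APPENDIX

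Appendix A reduces Theorem 3.1 to an estimate on the posterior of the count. Appendices B–D prove that estimate, and Appendix E proves the remaining statements. We write $u^+=\max(u,0)$, $\ln^+u=(\ln u)^+$, and $\mathrm i=\sqrt{-1}$. Information is measured in nats.

We use three published results.

- **Degree and sensitivity** (Nisan & Szegedy, 1994). A Boolean function of sensitivity $r$ has real degree at least $\sqrt{r/2}$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Let $P$ have degree at most $d$ in independent bits, each taking both values with probability at least $\varepsilon$. Then $\|P\|_q\le(q/\varepsilon)^{d/2}\|P\|_2$ for $q\ge2$.
- **Hadamard's three-lines theorem.** Let $F$ be entire and bounded on $0\le\operatorname{Re}z\le1$. If $|F|\le M$ on the left boundary and $|F|\le1$ on the right boundary, then $|F(1-\tau)|\le M^\tau$ for $0\le\tau\le1$.

## A THE HARD DISTRIBUTION

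### A.1 Parameters

Given $\alpha$, fix

$$D=\lceil40(1/\alpha+3)\rceil,\qquad r=2(2D+1)^2,\qquad \Omega=\{0,1\}^r .$$

Consider a sequence of instances with $n\to\infty$, $s\ge n^\alpha$, and $1/(2\ln n)\le\varepsilon<1/2$. Put

$$\Gamma=\frac{1-\varepsilon}{\varepsilon},\qquad K=1+\frac{\Gamma^{3r}T}{ns},$$

and assume $K=o(\ln n)$. Define

$$\delta=(K/\ln n)^{1/4},\qquad J=\lceil K/\delta\rceil,\qquad L=\lceil\delta^{-4J}\rceil .$$

Then $\delta\to0$, $L\to\infty$, and $\ln L=O(\delta^3\ln(1/\delta)\ln n)$. For large $n$ we have $L\le n/2$ and

$$K+\ln(1/\delta)=o(J),\qquad \ln L=o(\delta\ln s),\qquad L,\Gamma=s^{o(1)},\qquad T\le s^{D/40-1}. \tag{1}$$

### A.2 Tables and a hint

Choose a row $a$ at which $Q$ has $s$ sensitive columns. Among these, fix $r$ disjoint column groups of size $s_0=\lfloor s/r\rfloor$.

Assign $L$ *candidates* to distinct, uniformly random row positions. Each candidate $\rho$ has $r$ *slots*, one per column group. Independently assign each slot a uniformly random cell in the candidate's row and that group. Let $Z$ record all these assignments.

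Independently draw patterns $X_1,\ldots,X_L\in\Omega$ from the law

$$\mu(0)=1-\delta,\qquad \mu(\omega)=\frac{\delta}{|\Omega|-1}\quad(\omega\ne0).$$

Start with every row equal to $a$, and flip the cell of each slot whose pattern bit is one. A candidate with pattern $0$ is a *zero candidate*. Write $X^{\rho\to\omega}$ for $X$ with $X_\rho$ replaced by $\omega$.

Given $Z$, the count has the form

$$C=\text{constant}+\sum_{\rho=1}^L f_\rho(X_\rho),\qquad \deg f_\rho\ge2D+1. \tag{2}$$

The degree bound holds because each $f_\rho:\Omega\to\{0,1\}$ is sensitive to all $r$ coordinates at $0$.

To handle the majority question, we also give the system an approximate count. Fix $\varphi$ with $\varphi/\pi$ irrational. Choose a constant $\beta\in(0,1)$ so small that

$$\operatorname{dist}\big(c(\varphi+\psi),2\pi\mathbb Z\big)\ge\beta\qquad\text{for all integers }1\le|c|\le2^r\text{ and all }|\psi|\le2\beta. \tag{3}$$

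For $j\in\mathbb Z$ put

$$\kappa(j)=\frac1{2\pi}\int_{-\beta}^{\beta}\Big(1-\frac{|\psi|}{\beta}\Big)^2e^{\mathrm ij\psi}\,d\psi=\frac{2(\beta j-\sin\beta j)}{\pi\beta^2j^3}, \tag{4}$$

with $\kappa(0)=\beta/(3\pi)$. These numbers are positive and sum to one by Fourier inversion. Since $\kappa(j)=\Theta(1/(1+j^2))$, neighboring values have bounded ratios and $\kappa$ has finite entropy.

The *hint* $H$ is $C$ plus an independent sample from $\kappa$. Implicit constants below may depend on $\alpha$, $\varphi$, and $\beta$.

**Proposition A.1 (Posterior phase).** *Under the assumptions of Appendix A.1, let $\Pi$ be the transcript of a deterministic system that knows $H$, emits at most $T$ bits, and has load at most $s^{1/100}$. Then*

$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\varphi C}\mid H,\Pi\big]\Big|\longrightarrow0 .$$

### A.3 Proof of Theorem 3.1

If the theorem fails, there is a sequence of counterexamples with $n\to\infty$ and $T=o(\varepsilon^{3r}ns\ln n)$. Since $\Gamma\le1/\varepsilon$, it has $K=o(\ln n)$. On a fixed input distribution, we may fix the seed without decreasing average success.

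*Exact count.* The distribution of tables does not depend on $\varphi$. Proposition A.1 and Jensen's inequality give $\mathbb E|\mathbb E[e^{\mathrm i\varphi C}\mid\Pi]|\to0$ for almost every $\varphi$. By Fourier inversion, the success probability is at most

$$\mathbb E\max_j\Pr[C=j\mid\Pi]\le\frac1{2\pi}\int_0^{2\pi}\mathbb E\,\big|\mathbb E[e^{\mathrm i\varphi C}\mid\Pi]\big|\,d\varphi .$$

This tends to zero by dominated convergence, contradicting (b).

*Majority.* Let $n'=\lfloor n/2\rfloor$. A majority system for $n$ rows can test $C\ge j$ on $n'$ rows, for any $1\le j\le n'$. Append $\lceil n/2\rceil$ fixed rows, of which $\lceil n/2\rceil-j$ pass the filter, and simulate their noise with the seed.

There is a constant $M$ with $\Pr[|H-C|\le M]\ge0.95$. Test the $O(M)$ thresholds near $H$, repeating each test constantly often on new views. This determines $C$ with probability at least $0.9$, using $O(T)$ bits and the same load.

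A distribution with an atom of mass $p$ has characteristic function of modulus at least $2p-1$. The expectation in Proposition A.1, applied with $n'$ rows, is therefore at least $0.8$. This is a contradiction. □

## B LOCAL STRUCTURE OF THE LIKELIHOOD

Number the views $V_1,\ldots,V_T$ in order of first use. Each emitted bit constrains one view. Given $H$, the view tuples producing the transcript $\Pi$ therefore form a product set $E_1\times\cdots\times E_T$. Its probability on a table $x$ is

$$\ell(x)=\prod_{j=1}^T\Pr_x[V_j\in E_j]>0 .$$

Given $Z$, we also regard $\ell$ as a function of the patterns.

### B.1 Changing one candidate

The next lemma is a version of the likelihood-ratio estimate of Goyal et al. (2008).

**Lemma B.1.** *For every candidate $\rho$ and pattern $\omega$,*

$$\mathbb E\Big[\mathbf 1\{X_\rho=0\}\,\ln^+\frac{\ell(X)}{\ell(X^{\rho\to\omega})}\Big]=O(K).$$

*Proof.* Condition on $X$ with $X_\rho=0$, on $H$, and on the assignments of the other candidates. This fixes the table $x$. The set $S$ of cells flipped by $\omega$ in candidate $\rho$ remains random and is independent of the views.

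For fixed $S$, let $R_S$ be the likelihood ratio of one view under $x\oplus S$ against $x$. It depends only on the cells in $S$ and lies in $[\Gamma^{-r},\Gamma^r]$. Put $u_j=\mathbb E[R_S(V_j)\mid\Pi]$. Then $\mathbb Eu_j=1$ and $\ell(x\oplus S)/\ell(x)=\prod_ju_j$.

Use $-\ln u\le(u-1)^2/u-(u-1)$. The quantity $|u_j-1|$ is at most $\Gamma^r$ times the total variation distance between the laws of $V_{j,S}$ with and without conditioning on $\Pi$. Pinsker's inequality gives

$$\mathbb E\ln\frac{\ell(x)}{\ell(x\oplus S)}\le\Gamma^{3r}\sum_jI(V_{j,S};\Pi). \tag{5}$$

For a family of disjoint sets $S$, all variables $V_{j,S}$ are independent. Their mutual informations with $\Pi$ thus sum to at most the entropy of $\Pi$, which is at most $T\ln2$.

There are at least $n/2$ possible rows for $\rho$. In each, randomly ordering the column groups gives $s_0$ disjoint sets with the required distribution. The average of (5) is consequently $O(\Gamma^{3r}T/(ns))$.

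Taking the positive part adds at most one, because the negative part is at most $\ell(x\oplus S)/\ell(x)$, which has mean one. □

### B.2 Bounded degree

The system may locate flipped cells and then examine them closely. We remove such cells by disclosing their candidates. This resembles the fixing of non-dense coordinates in Göös et al. (2016).

**Lemma B.2.** *There is a procedure that, given $(Z,H,\Pi)$, successively discloses candidates' patterns, making each choice from the information already disclosed. Its final set $A_0$ of hidden candidates has two properties.*

*(i) With the disclosed patterns fixed, $\ln\ell$ is uniformly within $1/s$ on $\Omega^{A_0}$ of a polynomial of degree at most $2D$ in the pattern bits.*

*(ii) With probability $1-o(1)$, the set $A_0$ contains at least $L/2$ zero candidates.*

*Proof.* At any stage, let $b$ be the table in which disclosed candidates have their true patterns and hidden candidates have pattern $0$.

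For a cell $e$, let $1+\chi_e$ be the likelihood ratio of a view under $b\oplus\{e\}$ against $b$. Under $b$, the variables $\chi_e$ are independent, have mean zero, and satisfy $|\chi_e|\le\Gamma$. For a view index $j$ and a set $U$ of cells, put

$$\chi_U=\prod_{e\in U}\chi_e,\qquad c_U=\mathbb E_b[\chi_U\mid E_j].$$

Identify slots with their cells. If $y$ assigns bits to the hidden slots, then

$$\frac{\Pr_{b\oplus y}[E_j]}{\Pr_b[E_j]}=\sum_Uc_U\prod_{e\in U}y_e. \tag{6}$$

A *witness* for $j$ is a sequence $U_1,\ldots,U_p$ of at most $D$ sets of hidden slots satisfying the following conditions. Its union has size at least $D$, each new part $U_l'=U_l\setminus\bigcup_{l'<l}U_{l'}$ is nonempty, and

$$|c_{U_l}|\ge s^{-|U_l'|/20}\qquad(1\le l\le p). \tag{7}$$

While some view has a witness, take the first in a fixed order. Disclose every candidate that it meets, and update $b$.

*Proof of (i).* At termination, fix $j$ and greedily extend a sequence with nonempty new parts satisfying (7). Since there is no witness, its final union $B$ has size less than $D$. Maximality gives $|c_U|<s^{-|U\setminus B|/20}$ for every set $U\not\subseteq B$ of hidden slots.

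In (6), multiply each variable outside $B$ by a complex number $\zeta$. The result is $M(y_B)+R(y,\zeta)$, where $M$ collects the terms with $U\subseteq B$. Flipping fewer than $D$ cells changes a probability by a factor of at most $\Gamma^D$, so $M(y_B)\ge\Gamma^{-D}$. For $|\zeta|\le s^{1/40}$, (1) gives

$$|R(y,\zeta)|\le2^D\big((1+s^{-1/40})^{rL}-1\big)\le\tfrac12\Gamma^{-D}.$$

Thus $\ln(1+R/M)$ is analytic in $\zeta$ and has modulus at most one on this disc. By Cauchy's estimates, truncating its Taylor series after order $D$ changes its value at $\zeta=1$ by at most $s^{-D/40}$.

The coefficient of $\zeta^d$ has degree at most $d$ in the variables outside $B$, with coefficients depending on $y_B$. Every function of $y_B$, including $\ln M$, has degree less than $D$. The logarithm of (6) is therefore within $s^{-D/40}$ of a polynomial of degree at most $2D$. Summing over $j$ and using (1) proves (i).

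*Proof of (ii).* We first bound the probabilities of the sets $E_j$ from below. Fix the true table $x$, the hint, and all views except $V_j$. The transcript takes at most $2^{s^{1/100}}$ values, and each has probability $\Pr_x[E_j]$. A union bound shows that, with probability $1-o(1)$,

$$\Pr_x[E_j]\ge\exp(-s^{1/100})\qquad\text{for all }j. \tag{8}$$

Condition on $X$, all row positions, the cells of nonzero candidates, $H$, and a transcript satisfying (8). The cells of zero candidates are still independent and uniform, since the table does not depend on them.

Every possible base $b$ differs from $x$ in at most $rL$ cells. Hence $q:=2+\ln(1/\Pr_b[E_j])\le2s^{1/100}$ for large $n$.

Fix a cell set $U$ and an integer $d\ge1$. Let $W=\sum_{U'}c_{U\cup U'}^2$, summing over all $d$-sets of cells disjoint from $U$. With $P=\sum_{U'}c_{U\cup U'}\chi_{U'}$, Hölder's inequality and hypercontractivity give

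$$W=\mathbb E_b[\chi_UP\mid E_j]\le\Gamma^{|U|}\Pr_b[E_j]^{-1/q}\|P\|_q\le3\,\Gamma^{|U|+d}(q/\varepsilon)^{d/2}\sqrt W .$$

If $U'$ consists of the cells of $d$ specified slots of zero candidates, independent of $U$, it follows that

$$\mathbb E\,c_{U\cup U'}^2\le9\,\Gamma^{2(|U|+d)}\Big(\frac{q}{\varepsilon s_0}\Big)^d. \tag{9}$$

This also holds for $d=0$.

Call a set of slots *accidental* if at least half belong to zero candidates. Fix a base, a view, and a proposed witness whose union is accidental and has size $d\ge D$. Reveal its random cells in the order $U_1,U_2,\ldots$, applying (9) and Markov's inequality to each condition (7). Since $\sum_l|U_l|\le Dd$, all conditions hold with probability at most

$$s^{o(d)}\,s^{-0.99d/2}\,s^{d/10}\le s^{-0.39d}.$$

There are at most $s^{d/40}$ views and $D2^{Dd}$ sequences with a given union. At a fixed base, a given accidental $d$-set is therefore the union of some witness with probability at most $s^{-d/3}$.

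A run of the procedure is described by its ordered list of witness unions. There are at most $(L+1)^{rL}$ lists, and each determines all successive bases. Different unions involve different candidates, so their witness events are independent. The probability that accidental unions have total size at least $\delta L$ is at most

$$(L+1)^{rL}s^{-\delta L/3}=o(1).$$

The other unions have total size at most $2r$ times the number of nonzero candidates. That number is at most $\sqrt\delta L$ with probability $1-o(1)$. Only $o(L)$ candidates are thus nonzero or disclosed, which proves (ii). □

## C FLATTENING THE POSTERIOR

Let $\mathcal F_0$ record $Z,H,\Pi$ and the disclosures of Lemma B.2. The procedure never consults a hidden pattern. The posterior on $\Omega^{A_0}$ is therefore

$$p_0(y)\ \propto\ \kappa(H-C(y))\,\ell(y)\prod_{\rho\in A_0}\mu(y_\rho). \tag{10}$$

It has full support.

Gu et al. (2025) equalize an independent posterior by one round of biased disclosure. Here disclosing one candidate changes the odds of the others, so we correct the disclosure rates over many rounds. We then select a round in which the odds barely move, as in correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012).

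**Lemma C.1.** *There are a deterministic $k\to\infty$ and a randomized disclosure of further patterns, with total record $\mathcal F$ and hidden set $A\subseteq A_0$, such that:*

*(i) the posterior $p$ on $\Omega^A$ is proportional to the restriction of (10) times a product of positive one-candidate weights;*

*(ii) $|A|\ge k/4$ with probability $1-o(1)$;*

*(iii) $\mathbb E\,\mathrm{KL}(p\,\|\,u)=o(k)$, where $u$ is uniform on $\Omega^A$.*

*Proof.* **The process.** Condition on $\mathcal F_0$ and put $\theta_t=\delta^{2t}$. In round $t$, each hidden candidate $\rho$ independently stays hidden with probability

$$g_{t,\rho}(X_\rho)/g_{t-1,\rho}(X_\rho).$$

Otherwise its pattern is disclosed. The weights $g_{t,\rho}$ depend only on the record before round $t$, and $g_{0,\rho}=1$. Let $A_t$ and $\mathcal F_t$ be the hidden set and record after round $t$.

To define the weights, fix $\rho\in A_0$ and omit it from the notation. Let $P^\omega$ be the law of the process with $X$ drawn from $p_0(\cdot\mid X_\rho=\omega)$ and with $\rho$ forced to stay hidden. Put $\nu(\omega)=p_0(X_\rho=\omega)$. For a record $h$ through round $t$ in which $\rho$ is hidden, define

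$$\Lambda_t(\omega)=\frac{\nu(\omega)P^\omega(h)}{\nu(0)P^0(h)},\qquad g_{t+1}(\omega)=\min\Big\{\delta g_t(\omega),\ \frac{\theta_{t+1}}{\Lambda_t(\omega)}\Big\}. \tag{11}$$

This is a valid recursion, because $\Lambda_t$ uses only the rules for rounds up to $t$.

The probability of a record, given $X$, factors over candidates. This proves (i) for every round.

Since $\Lambda_t(0)=1$, we have $g_t(0)=\theta_t$. Zero candidates thus survive through round $t$ independently with probability $\theta_t$. For $t\le J$, the number $k=\theta_tL$ is at least $\sqrt L$. Lemma B.2(ii) and Chebyshev's inequality prove (ii). It remains to choose $t$.

**Total movement of the odds.** With $\rho$ forced to stay hidden, the record depends on $X$ only through the other candidates. Hence

$$\Lambda_t(\omega)=\mathbb E^0[\lambda_\omega\mid\mathcal F_t],\qquad \lambda_\omega=\frac{p_0(X^{\rho\to\omega})}{p_0(X)} .$$

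In particular, $\Lambda_t(\omega)$ is a positive martingale under $P^0$.

Fix $\omega$, set $\Lambda_{-1}=1$, and put $\xi_t=\ln(\Lambda_{t-1}/\Lambda_t)$. Telescoping and Jensen's inequality give

$$\xi_0^++\sum_{t=1}^{J+1}\mathbb E^0\xi_t\le\ln^+\Lambda_0+\mathbb E^0\ln^+(1/\lambda_\omega). \tag{12}$$

Average using the measure

$$\overline{\mathbb E}[\,\cdot\,]=\mathbb E_{\mathcal F_0}\Big[\frac1L\sum_{\rho\in A_0}\nu_\rho(0)\,\mathbb E^0_\rho[\,\cdot\,]\Big],$$

whose total mass is at most one. The first term on the right of (12) contributes at most one, because $\nu(0)\Lambda_0=\nu(\omega)$.

For the second term, use (10). The prior contributes $O(\ln(1/\delta))$. The hint contributes $O(1)$, since one candidate changes $C$ by at most one. The likelihood contributes $O(K)$ by Lemma B.1. The average of (12) is thus $o(J)$.

For $t\ge1$ we have $\mathbb E^0e^{-\xi_t}=1$, so $\mathbb E^0\xi_t$ is a relative entropy. Pinsker's inequality gives

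$$\mathbb E^0|\xi_t|\le\mathbb E^0\xi_t+\mathbb E^0|e^{-\xi_t}-1|\le\mathbb E^0\xi_t+\sqrt{2\,\mathbb E^0\xi_t}.$$

By Cauchy–Schwarz,

$$\overline{\mathbb E}\Big[\xi_0^++\sum_{t=1}^{J+1}|\xi_t|\Big]=o(J). \tag{13}$$

**Choosing a round.** Let $Y_t=\ln\big(\theta_t/(g_t\Lambda_{t-1})\big)$. By (11),

$$Y_0=0,\qquad Y_t=\big(Y_{t-1}+\xi_{t-1}-\ln(1/\delta)\big)^+ .$$

For large $n$, it follows that $Y_t-Y_{t-1}\le\xi_{t-1}^+-\mathbf 1\{Y_t>0\}$. The number of $t\in[J]$ with $Y_t>0$ is therefore at most $\sum_{t=0}^{J-1}\xi_t^+$.

Define

$$v_t(\omega)=\frac{g_t(\omega)\Lambda_{t+1}(\omega)}{\theta_t}=e^{-Y_t-\xi_t-\xi_{t+1}} .$$

Then $(1-v_t)^+\le\mathbf 1\{Y_t>0\}+|\xi_t|+|\xi_{t+1}|$. For $t\ge1$, the martingale property gives $\mathbb E^0v_t\le1$, and hence $\mathbb E^0|v_t-1|\le2\,\mathbb E^0(1-v_t)^+$.

Sum over $t$ and over the constantly many patterns. By (13), some deterministic $t\in[J]$ satisfies

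$$\sum_{\omega\in\Omega}\overline{\mathbb E}\,|v_t(\omega)-1|=o(1). \tag{14}$$

Take $A=A_t$, $\mathcal F=\mathcal F_t$, and $k=\theta_tL$.

**Entropy.** Let $O_\rho$ be the outcomes of round $t+1$ for all candidates except $\rho$. For a record $h$ in which $\rho$ is hidden,

$$\Pr[\mathcal F_t=h,\ O_\rho=o,\ X_\rho=\omega\mid\mathcal F_0]=\nu(\omega)g_t(\omega)P^\omega(h,o)=\theta_t\nu(0)P^0(h,o)\,v_t(\omega). \tag{15}$$

Summing gives $\mathbb E|A|\le|\Omega|k$. Equation (15) also shows that the law of $X_\rho$ given $(\mathcal F,O_\rho)$ is proportional to $v_t$.

For a positive vector $v$ on $\Omega$, bounding relative entropy by chi-square divergence yields

$$\|v\|_1\,\mathrm{KL}\big(v/\|v\|_1\,\big\|\,\mathrm{unif}\big)\le|\Omega|\sum_\omega\Big|v(\omega)-\frac{\|v\|_1}{|\Omega|}\Big|\le2|\Omega|\sum_\omega|v(\omega)-1| .$$

Together with (14) and (15), this gives

$$\mathbb E\sum_{\rho\in A}\mathrm{KL}\big(\mathrm{law}(X_\rho\mid\mathcal F,O_\rho)\,\big\|\,\mathrm{unif}\big)=o(k). \tag{16}$$

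Finally, give the candidates independent uniform times in $[0,1]$. Expand $\mathrm{KL}(p\|u)$ by the chain rule in that order. Candidates with time above $1-\delta$ contribute at most $\delta|A|\ln|\Omega|$ on average.

A candidate $\rho$ with time $\tau\le1-\delta$ is conditioned on each other pattern independently with probability $\tau$. This observation can be simulated from $O_\rho$. Indeed, round $t+1$ discloses a pattern $\omega$ with a known probability $d(\omega)\ge1-\delta$, and we may retain it with probability $\tau/d(\omega)$.

By data processing, the contribution of such a candidate is at most its term in (16). Thus $\mathbb E\,\mathrm{KL}(p\|u)\le O(\delta k)+o(k)=o(k)$. □

## D THE COUNT REMAINS UNDETERMINED

### D.1 An interpolation bound

**Lemma D.1.** *Let $C$ on $\Omega^A$ have the form (2), and put $w=\kappa(H-C)$. Let $\Phi$ be a real polynomial of degree at most $2D$ plus a sum of arbitrary real one-candidate functions. Suppose $\tilde p=u\,w\,e^\Phi$ is a probability distribution. Then, for $0\le\tau\le1$,*

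$$\big|\mathbb E_{\tilde p}\,e^{\mathrm i\varphi C}\big|\le e^{-c_0\tau|A|}+4\tau\,\mathbb E_{\tilde p}\Phi^+,$$

*where $c_0>0$ depends only on $r$ and $\beta$.*

*Proof.* Put $d=2D+1$. For each candidate, choose $d$ slots inside a highest-degree monomial of $f_\rho$. The mixed discrete derivative in these slots is a nonzero polynomial in the other slots. Choose a setting of the other slots at which it is nonzero, and let $\Delta_\rho$ denote the derivative at that setting. Then $\Delta_\rho f_\rho$ is a nonzero integer of absolute value at most $2^r$.

Consider a real function $\Psi=P+\sum_\rho h_\rho(y_\rho)$ with $\deg P<d$. Form $d$ blocks, the $l$-th containing the $l$-th chosen slot of each candidate. We apply the repeated Cauchy–Schwarz argument of Babai et al. (1992). Take two independent uniform copies of every block and one shared uniform copy of the remaining slots. Then

$$\big|\mathbb E_ue^{\mathrm i\Psi}\big|^{2^d}\le\mathbb E\exp\Big(\mathrm i\sum_{\iota\in\{0,1\}^d}(-1)^{|\iota|}\Psi(y^\iota)\Big),$$

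where $y^\iota$ uses copy $\iota_l$ of block $l$.

Every monomial of $P$ misses a block and cancels. The expectation then factors over candidates. Each factor lies in $[0,1]$, since it is an average of squared moduli. With probability $2^{-r}$, a candidate's two copies differ in all chosen slots and its other slots have the selected setting. Its alternating sum is then $\pm\Delta_\rho h_\rho$. Therefore

$$\big|\mathbb E_ue^{\mathrm i\Psi}\big|^{2^d}\le\prod_{\rho\in A}\Big(1-2^{-r}\big(1-\cos\Delta_\rho h_\rho\big)\Big). \tag{17}$$

Apply (17) to

$$\Psi=\vartheta\Phi+\psi C,\qquad \Psi'=\vartheta\Phi+(\varphi+\psi')C,$$

where $\vartheta\in\mathbb R$ and $|\psi|,|\psi'|\le\beta$. For each candidate, the two angles differ by $(\varphi+\psi'-\psi)\Delta_\rho f_\rho$. By (3), at least one is at distance $\beta/2$ or more from $2\pi\mathbb Z$. Hence

$$\big|\mathbb E_ue^{\mathrm i\Psi}\big|\,\big|\mathbb E_ue^{\mathrm i\Psi'}\big|\le e^{-c_0|A|}. \tag{18}$$

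Define the entire functions

$$F(z)=\mathbb E_u[w\,e^{z\Phi}],\qquad G(z)=\mathbb E_u[w\,e^{\mathrm i\varphi C}e^{z\Phi}].$$

Since $w\le1$ and $F(1)=1$, Hölder's inequality bounds both moduli by one on $0\le\operatorname{Re}z\le1$.

By (4), $w$ is an integral of functions $e^{\mathrm i\psi C}$ with $|\psi|\le\beta$, against a complex measure of total variation at most one. Thus (18) gives $|FG|\le e^{-c_0|A|}$ on the imaginary axis. The three-lines theorem yields

$$|F(1-\tau)G(1-\tau)|\le e^{-c_0\tau|A|}. \tag{19}$$

On the other hand, $F(1-\tau)=\mathbb E_{\tilde p}e^{-\tau\Phi}\le1$. It follows that

$$\mathbb E_{\tilde p}|e^{-\tau\Phi}-1|\le2\,\mathbb E_{\tilde p}(1-e^{-\tau\Phi})^+\le2\tau\,\mathbb E_{\tilde p}\Phi^+ .$$

This bounds both $|F(1-\tau)-1|$ and $|G(1-\tau)-\mathbb E_{\tilde p}e^{\mathrm i\varphi C}|$. Substitution into (19) proves the lemma. □

### D.2 Proof of Proposition A.1

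Apply Lemmas B.2 and C.1, and condition on $\mathcal F$. In the posterior $p$, replace $\ln\ell$ by its approximating polynomial and renormalize. This gives a distribution $\tilde p=u\,w\,e^\Phi$ as in Lemma D.1, with $|\ln(\tilde p/p)|\le2/s$ everywhere. Moreover,

$$\Phi^+\le\ln^+(p/u)+\ln(1/w)+2/s .$$

The first term has $p$-expectation at most $\mathrm{KL}(p\|u)+1$. After averaging over $\mathcal F$, the $p$-expectation of the second is the entropy of $\kappa$. Lemma C.1(iii) therefore gives

$$B:=1+\mathbb E\,\mathbb E_{\tilde p}\Phi^+=o(k).$$

Take $\tau=(kB)^{-1/2}$, so that $\tau k\to\infty$ and $\tau B\to0$. Lemma D.1 and Lemma C.1(ii) show that

$$\mathbb E\,\big|\mathbb E[e^{\mathrm i\varphi C}\mid\mathcal F]\big|\le e^{-c_0\tau k/4}+4\tau B+o(1)=o(1).$$

The record $\mathcal F$ includes $H$ and $\Pi$, so Jensen's inequality completes the proof. □

## E UPPER BOUNDS AND CONSEQUENCES

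*Proof of Corollary 3.2.* For large $n$ we have $s\ge n^{\alpha/2}$, and a fixed vocabulary satisfies the load condition. Theorem 3.1 gives $\Omega(N\log N)$ for the majority question. The other two outputs determine its answer.

For the upper bound, emit $O(\log N)$ independent readings of every bit. By Hoeffding's inequality and a union bound, their majorities recover the table with probability at least $2/3$. □

*Proof of Proposition 3.3.* For a noisy row $v$, define

$$\tilde Q(v)=\sum_{y\in\{0,1\}^m}Q(y)\prod_{l=1}^m\frac{\mathbf 1\{v_l=y_l\}-\varepsilon}{1-2\varepsilon}.$$

Its expectation is the value of $Q$ on the clean row, and $|\tilde Q|\le(1-2\varepsilon)^{-m}$. Let $Y$ be its sum over the rows of one view, and put $\sigma^2=n(1-2\varepsilon)^{-2m}$. Then $\mathbb EY=C$, $\operatorname{Var}Y\le\sigma^2$, and $\mathbb E|Y-C|^4=O(\sigma^4)$.

Comparing $Y$ with a threshold at distance at least $2\sigma$ from $C$ gives the correct side with probability at least $3/4$. Binary search with repetition therefore uses $O(\log^2n)$ tokens to find $b$ with $|b-C|=O(\sigma)$, with probability at least $0.9$.

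At each later step, use the seed to draw $\tau$ with density

$$g(\tau)=\frac{\sigma}{\pi(\sigma^2+(\tau-b)^2)},$$

and emit $\mathbf 1\{Y>\tau\}$. The decoder forms

$$b+\frac{\mathbf 1\{Y>\tau\}-\mathbf 1\{b>\tau\}}{g(\tau)} .$$

This has mean $C$ and variance at most $\pi\,\mathbb E[\sigma|Y-b|+|Y-b|^3/(3\sigma)]=O(\sigma^2)$. Averaging $O(\sigma^2)$ samples and rounding returns $C$ with conditional probability at least $0.9$. □

*Proof of Corollary 4.1.* Proposition 3.3 with $m=1$ gives the linear bound. For the grouped question, treat each group as a row of $n$ bits. A nonconstant condition changes value between two weights $w$ and $w+1$. Its sensitivity is at least $\max(n-w,w+1)\ge n/2$, so Corollary 3.2 applies. □

*Proof of Corollary 4.2.* We follow the reduction of Goyal et al. (2008). Consider a $k$-round protocol with reception noise $\varepsilon$. Put $\Gamma=(1-\varepsilon)/\varepsilon$ and $\varepsilon'=1/(1+\Gamma^k)$.

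Let $P_a$ be the law of $k$ independent $\varepsilon$-noisy readings of a bit $a$. Since $P_{1-a}\le\Gamma^kP_a$, the measure

$$R_a=\frac{(1-\varepsilon')P_a-\varepsilon'P_{1-a}}{1-2\varepsilon'}$$

is a probability distribution. It satisfies $P_a=(1-\varepsilon')R_a+\varepsilon'R_{1-a}$. One $\varepsilon'$-noisy reading and the seed can therefore generate all $k$ readings.

Give each processor, and the listener, its own $\varepsilon'$-noisy view. In each round, use processor $i$'s view to emit the two bits $a_0,a_1$ that it would broadcast on inputs $0$ and $1$, given its simulated receptions.

If $a_0\ne a_1$, each receiver takes its next unused reading $y$ of $x_i$ and receives $a_y$. Otherwise it receives $a_0$ with fresh noise from the seed. In both cases, the reception is $a_{x_i}$ flipped independently with probability $\varepsilon$. Finally, emit the listener's answer.

This system has $T=2kN+1$ and load at most $2k$. Apply Theorem 3.1 with $s=n$ and $\alpha=1$. If $k\le c'\ln\ln n$ for a sufficiently small constant $c'$, then $\varepsilon'\ge(\ln n)^{-1/(6r)}$ for large $n$. The theorem then requires $2kN+1\ge cN\sqrt{\ln n}$, which is impossible. Gallager's protocol supplies the matching upper bound. □

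## F DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

Fresh, independent read noise is a modeling assumption. A system with exact access to a stored table lies outside it, as does a program executed on clean data. We make no claim that trained models follow this noise law. The lower bounds are asymptotic, and their constants are small. The upper bounds use unrestricted generators and decoders.

**Open Problem F.1.** Determine the cost of counting conjunctions at intermediate widths. For fixed noise, the cost is $o(n\log n)$ when $m=o(\log\log n)$ and $\Theta(nm\log n)$ when $m=n^{\Theta(1)}$.

**Open Problem F.2.** Remove the load condition from Theorem 3.1. It enters through (8), which prevents one view from being constrained to a very small set.
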